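\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{When a sum of linear time series is reversible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X(t),t\in\Z\}$ be a sum of $r$ independent linear time series with
finite variance. We study which order of reversibility makes it reversible.
1) For every even $k$ there is a sum of $2^{k-2}$ finite moving averages that
is reversible in order $k$ but not in order $k+1$. 2) If the noises are all
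sub-Gaussian, or all infinitely divisible, then reversibility in order
$\lfloor\log_2r\rfloor+3$ implies reversibility. For such noises this order is
the best possible when $\lfloor\log_2r\rfloor$ is even, and is within one of
the best otherwise. For arbitrary noises with finite variance, reversibility
in the same order forces the family of filters of the non-Gaussian summands to
be invariant under time reversal, up to shifts and constant factors. No
condition on the spectra is needed.
\end{abstract}

\section{Introduction}

Reversibility is a condition on all finite dimensional distributions of a time
series, and it is useful to know when those of low dimension decide it.
Igl\'oi and Terdik \cite{IT} considered linear time series with finite third
absolute moment and a.e.\ positive spectrum. They proved that such a series is
reversible if its bispectrum is real and nonzero. They deduced that, when the
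skewness is nonzero, reversibility in third order implies reversibility.

In this paper we show how far these statements extend from one linear series
to a sum of $r$ independent ones. Such sums describe superposed sources. They
also arise when a single linear series is observed at every $r$th instant. The
bispectrum criterion fails already for $r=2$, see Remark \ref{poly_rem}. The
distributional criterion survives, but the order has to grow with $r$. For each
even $k$ we construct a sum of $2^{k-2}$ moving averages whose irreversibility
cannot be seen from any $k$ time points, see Theorem \ref{example_thm}.

No smaller number of summands can do this if the noises are all sub-Gaussian or
all infinitely divisible, see Theorem \ref{rev_thm} and Corollary
\ref{order_cor}. Behind this is a uniqueness theorem for arbitrary noises with
finite variance: among sums of at most $r$ linear series, the distributions of
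dimension $\lfloor\log_2r\rfloor+3$ determine the filters of the non-Gaussian
summands up to shifts and constant factors, see Theorem \ref{ident_thm}.

We fix the terminology. A stationary series $X=\{X(t),t\in\Z\}$ is
\emph{reversible in order $k$} if
\[
(X(t_1),\ldots,X(t_k))\overset{\mathrm d}{=}(X(-t_1),\ldots,X(-t_k))
\]
for all $t_1,\ldots,t_k\in\Z$. It is \emph{reversible} if this holds for every
$k$. A \emph{filter} is a nonzero real sequence $c\in\ell^2(\Z)$. A
\emph{noise} is an i.i.d.\ sequence $\{Z(t),t\in\Z\}$ with mean zero and finite
variance. A series is \emph{linear} if it has the form
\[
X(t)=\sum_{n\in\Z}c(n)Z(t-n),
\]
and \emph{causal} if, in addition, $c(n)=0$ for $n<0$. A noise is
\emph{sub-Gaussian} if $\E\exp(aZ(0)^2)<\infty$ for some $a>0$. Constants are
counted as Gaussian variables.

Reversibility and uniqueness of the filter of a single linear series were
studied in \cite{Weiss,Findley,HLP,Cheng1,Cheng2}, and reversibility of vector
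valued linear series in \cite{TZ,CHT}. These works start from the law of the
whole series. The closest earlier result on a fixed finite order that we know
is \cite[Corollary 1]{IT}. For finitely many linear forms in finitely many
independent variables, uniqueness follows from the Darmois--Skitovich method,
see \cite[Chapter 10]{KLR}. The logarithm has the same source as the exponential
lower bound for the size of a null design \cite{FP}, and our examples adapt the
usual parity construction of such designs.

The main tool is the solution of a functional equation of Darmois--Skitovich
type with infinitely many terms, see Lemma \ref{fe_lemma}. The classical method
removes the terms one at a time, which is not possible here. We use elliptic
regularity and inversion in a Banach algebra instead.

Section \ref{sum_sect} brings sums of linear series to a reduced form. Section
\ref{main_sect} contains the results and some remarks on their limits. The
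proofs, with the lemmas on the functional equation, are in Section
\ref{proof_sect}.

\section{Sums of linear time series\label{sum_sect}}

Two filters $c,c'$ are \emph{equivalent} if $c'(n)=ac(n+n_0)$ for all $n$, with
some $a\neq0$ and $n_0\in\Z$. The \emph{mirror image} of $c$ is the filter
$n\mapsto c(-n)$. Reversing time in a linear series amounts, in distribution,
to replacing its filter by the mirror image. A filter is \emph{symmetric},
respectively \emph{skew-symmetric}, if $c(n_0-n)=c(n)$, respectively
$c(n_0-n)=-c(n)$, for some $n_0$ and all $n$.

Gaussian summands cannot be told apart, and neither can summands with
equivalent filters. This leads to the following notion.

\begin{definition}
A reduced representation with $r$ components is a decomposition
\begin{equation}
X(t)=W(t)+\sum_{j=1}^r\sum_{n\in\Z}c_j(n)Z_j(t-n),\label{reduced}
\end{equation}
where $W$ is a centred stationary Gaussian series, possibly zero, the noises
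$Z_j$ are non-Gaussian, $W,Z_1,\ldots,Z_r$ are independent, and the filters
$c_j$ are pairwise inequivalent.
\end{definition}

\begin{lemma}
\label{reduced_lemma}A sum of $r$ independent linear series has a reduced
representation with at most $r$ components. If the original noises are all
sub-Gaussian, or all infinitely divisible, then so are the new ones. For the
series (\ref{reduced}), put
\[
g_j(x)=\exp\left(\tfrac12x^2\Var Z_j(0)\right)\E e^{ixZ_j(0)}.
\]
Then every finite linear combination $L=\sum_lu_lX(t_l)$ satisfies
\begin{equation}
\E e^{iL}=e^{-\Var(L)/2}\prod_{j=1}^r\prod_{n\in\Z}
g_j\Big(\sum_lu_lc_j(n+t_l)\Big).\label{chf}
\end{equation}
\end{lemma}

\section{The order of reversibility and the number of summands\label{main_sect}}

\begin{theorem}
\label{example_thm}Let $k\geq2$, and let $\mu$ be a non-Gaussian law with mean
zero and finite variance.
\begin{enumerate}
\item[(a)] If $k$ is even and $\mu$ is symmetric, then there is a sum of
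$2^{k-2}$ independent moving averages, with noise law $\mu$ and $k+1$
coefficients from $\{1,-1\}$ each, that is reversible in order $k$ but not in
order $k+1$.
\item[(b)] For every $k$ and $\mu$ the same is achieved by $2^{k-1}$ moving
averages with coefficients from $\{1,2\}$. If $k\geq3$ and $\mu$ has a finite
nonzero third moment, then this sum has a.e.\ positive spectrum, nonzero
skewness and a real nonzero bispectrum.
\end{enumerate}
\end{theorem}

For instance, the filters in (a) for $k=4$ are
\begin{gather*}
(1,1,1,1,-1),\qquad(1,1,-1,-1,-1),\\
(1,-1,1,-1,-1),\qquad(1,-1,-1,1,-1).
\end{gather*}
The next theorem applies as soon as there is one summand fewer than in (a).

\begin{theorem}
\label{rev_thm}Let $k\geq3$, and let $X$ have a reduced representation with
$r<2^{k-2}$ components. If $X$ is reversible in order $k$, then the mirror
image of each $c_j$ is equivalent to one of $c_1,\ldots,c_r$. Moreover, $X$ is
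then reversible in each of the following cases:
\begin{enumerate}
\item[(i)] all noises are sub-Gaussian;
\item[(ii)] all noises are infinitely divisible;
\item[(iii)] no $c_j$ is skew-symmetric, and no $c_j$ is equivalent to the
mirror image of a $c_l$ with $l\neq j$.
\end{enumerate}
\end{theorem}

A skew-symmetric filter gives zero skewness, so case (iii) with $r=1$ contains
\cite[Corollary 1]{IT}.

\begin{corollary}
\label{order_cor}Consider the sums of at most $r$ independent linear series
with sub-Gaussian noises. Let $k(r)$ be the least order in which reversibility
of such a sum implies its reversibility. Then
\[
\lfloor\log_2r\rfloor+2\leq k(r)\leq\lfloor\log_2r\rfloor+3,
\]
with equality on the right whenever $\lfloor\log_2r\rfloor$ is even. The same
holds for the class of series $\{Y(rt),t\in\Z\}$, where $Y$ is linear with
sub-Gaussian noise. Both statements remain true with ``infinitely divisible''
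in place of ``sub-Gaussian''.
\end{corollary}

\begin{corollary}
\label{causal_cor}If a sum of $r$ independent causal linear series is
reversible in order $\lfloor\log_2r\rfloor+3$, then every non-Gaussian summand
is a finite moving average.
\end{corollary}

Finite moving averages do occur here, since $Z(t)+Z(t-1)$ is causal and
reversible. The same exception has to be made in \cite[Theorem 2]{IT}.

Theorem \ref{rev_thm} will follow by comparing a series with its reversal in
the following uniqueness theorem.

\begin{theorem}
\label{ident_thm}Let $k\geq3$, and let $X$ and $X'$ have reduced
representations with $r$ and $r'$ components, where $r+r'<2^{k-1}$. Suppose
that $X$ and $X'$ have the same $k$-dimensional distributions. Then $r=r'$ and,
after renumbering, $c_j'$ is equivalent to $c_j$ for every $j$. If, in addition,
the noises of both series are all sub-Gaussian, or all infinitely divisible,
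then $X$ and $X'$ have the same law.
\end{theorem}

For even $k$, the series of Theorem \ref{example_thm}(a) and its reversal show
that $r+r'=2^{k-1}$ cannot be allowed.

\begin{remark}
\label{poly_rem}\normalfont Finitely many polyspectra cannot replace the
distributions, even for $r=2$. Let $m\geq4$. Take independent bounded skewed
noises $Z,Z'$ whose cumulants agree below order $m$, while those of order $m$
satisfy $\kappa_m\neq\kappa_m'$. Put
\[
X(t)=Z(t)+2Z(t-1)+2Z'(t)+Z'(t-1).
\]
If $Z'$ had the law of $Z$, this series would be reversible. Hence all
polyspectra of $X$ of order below $m$ are real, and the bispectrum is nonzero.
However, the joint cumulant of $m-1$ copies of $X(0)$ and of $X(1)$ is
$2\kappa_m+2^{m-1}\kappa_m'$. With $X(-1)$ in place of $X(1)$ it is
$2^{m-1}\kappa_m+2\kappa_m'$. So $X$ is not reversible.
\end{remark}

\begin{remark}
\normalfont Some condition such as (i)--(iii) is needed. This comes from the
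known examples of functions not determined by their correlations of order $k$,
see \cite{CW,JK}. Let $K$ be an even density with finite variance whose
characteristic function vanishes outside $(-\frac1{2k},\frac1{2k})$. Let the
noise $Z$ have density $K(x)(1+\sin x)$, and put $X(t)=Z(t)-Z(t-1)$. The
reversal of $X$ has the law of $-X$.

The characteristic function $f$ of $Z(0)$ is real at distance less than
$\frac1{2k}$ from $0$, imaginary at distance less than $\frac1{2k}$ from
$\pm1$, and zero elsewhere. A $k$-dimensional characteristic function of $X$
is a product of at most $2k$ values $f(w_n)$ with $\sum w_n=0$. If the product
is nonzero, then equally many $w_n$ are near $1$ and near $-1$, so it is real.
Thus $X$ is reversible in order $k$. It is not reversible, because the
asymmetric variable $Z(0)$ is the $L^2$-limit of
$\sum_{l=0}^{m-1}(1-l/m)X(-l)$.
\end{remark}

\begin{remark}
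\normalfont For odd $\lfloor\log_2r\rfloor$ we do not decide between the two
values in Corollary \ref{order_cor}, except that $k(3)=4$. To see this, take a
common non-Gaussian noise law and, as filters, the indicators of $\{0,1,2,4\}$,
$\{0,3,4\}$ and $\{0,2,3\}$. By inclusion and exclusion, the three-dimensional
distributions depend only on how many translates of each set of at most three
points lie in these supports. The asymmetric sets of this kind are $\{0,1,4\}$,
$\{0,3,4\}$, $\{1,2,4\}$ and $\{0,2,3\}$. Up to translation they form two mirror
pairs, so the sum is reversible in order three. By Theorem \ref{rev_thm} it is
not reversible in order four.
\end{remark}

\section{Proofs and auxiliary lemmas\label{proof_sect}}

We use two classical facts, see \cite{KLR}. By Cram\'er's theorem, a sum of two
independent variables is Gaussian only if both are. By Marcinkiewicz's theorem,
a law is Gaussian if its characteristic function is the exponential of a
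polynomial in a neighbourhood of zero.\medskip

\begin{proof}[Proof of Lemma \ref{reduced_lemma}]
Collect the summands with Gaussian noise into $W$. Summands with equivalent
filters can be given the same filter by shifting and rescaling their noises,
and can then be merged by adding the noises. The merged noise is non-Gaussian
by Cram\'er's theorem. These operations preserve sub-Gaussianity and infinite
divisibility. Formula (\ref{chf}) follows from independence and the
$L^2$-convergent expansion
\[
L=\sum_lu_lW(t_l)+\sum_j\sum_nZ_j(-n)\sum_lu_lc_j(n+t_l).
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{example_thm}]
Let $(a,b)=(1,-1)$ in case (a) and $(a,b)=(1,2)$ in case (b). We regard a word
$w=(w_0,\ldots,w_k)\in\{a,b\}^{k+1}$ as a filter that vanishes outside
$\{0,\ldots,k\}$. Put $\varepsilon_l=1$ if $w_l=a$ and $\varepsilon_l=-1$ if
$w_l=b$, and define
\[
\omega(w)=\tfrac12\left(\varepsilon_0\cdots\varepsilon_{k-1}
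-\varepsilon_1\cdots\varepsilon_k\right)\in\{-1,0,1\}.
\]
Let $\mathcal W=\{w:\omega(w)=1\}$. In a word of $\mathcal W$ the $k-1$ inner
letters are free and determine the two outer ones, which differ from each
other. So $|\mathcal W|=2^{k-1}$. Reading a word backwards changes the sign of
$\omega$. Hence the reversed words form the set
$\mathcal W^*=\{w:\omega(w)=-1\}$.

Let $T=\{t_1<\cdots<t_k\}\subset\Z$. We call $(w_{n+t_1},\ldots,w_{n+t_k})$ a
\emph{window} of $w$. We claim that for every $F:\R^k\to\R$ with $F(0)=0$,
\begin{equation}
\sum_{n\in\Z}\ \sum_{w\in\{a,b\}^{k+1}}\omega(w)F(w_{n+t_1},\ldots,w_{n+t_k})=0.
\label{window}
\end{equation}
Fix $n$ and consider the part of the inner sum that carries the factor
$\varepsilon_0\cdots\varepsilon_{k-1}$. If some $l\in\{0,\ldots,k-1\}$ is not in
$n+T$, summation over $w_l$ gives zero. So this part vanishes unless
$n+T=\{0,\ldots,k-1\}$. Likewise, the other part vanishes unless
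$n+T=\{1,\ldots,k\}$. If $T$ is not an interval, (\ref{window}) follows. If it
is, each part survives for exactly one $n$. Both then equal
$\sum_{w\in\{a,b\}^k}\varepsilon_0\cdots\varepsilon_{k-1}F(w)$, and they enter
with opposite signs. This proves (\ref{window}).

Taking indicators for $F$, we see that $\mathcal W$ and $\mathcal W^*$ have the
same nonzero windows, counted with multiplicity. In case (b), let $X$ be the
sum of independent moving averages with the filters $w\in\mathcal W$ and noise
law $\mu$. The vector $(X(t_1),\ldots,X(t_k))$ is the sum of the nonzero windows
multiplied by independent variables of law $\mu$. The reversal of $X$ is
described in the same way by $\mathcal W^*$. Thus $X$ is reversible in order
$k$.

In case (a) we have $\omega(-w)=\omega(w)$, since $k$ is even. We build $X$ from
the $2^{k-2}$ words of $\mathcal W$ with $w_0=1$, that is, from one word of each
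pair $\pm w$. These words and their reversals have the same nonzero windows up
to sign, again with multiplicity. As $\mu$ is symmetric, $X$ is reversible in
order $k$.

Suppose now, in either case, that $X$ is reversible in order $k+1$. Let $\psi$
be the logarithm of the characteristic function of $\mu$ near zero. Comparing
$X$ and its reversal at the times $0,\ldots,k$ gives
\[
\sum_{v\in V}\psi(\langle v,u\rangle)=\sum_{v\in V^*}\psi(\langle v,u\rangle)
\]
for small $u\in\R^{k+1}$. Here $V$ and $V^*$ are the finite lists of nonzero
windows of $k+1$ consecutive entries of the words used and of their reversals.

Fix a word $w$ that is used. It occurs in $V$, and no other entry of the two
lists is proportional to it. Indeed, a shifted word has a zero coordinate. In
case (b), distinct words containing both letters are not proportional. In case
(a), $-w$ is not used, and $\pm w\notin\mathcal W^*$. For every other entry $v$
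choose $h_v$ orthogonal to $v$ but not to $w$. Differentiate the identity along
all the $h_v$, in the sense of distributions. Only the term of $w$ remains, so
some derivative of $\psi$ vanishes near zero. Then $\psi$ is a polynomial near
zero, contrary to Marcinkiewicz's theorem.

Finally, the spectrum of $X$ is a nonzero trigonometric polynomial. Under the
additional assumptions of (b), $\E X(0)^3$ is a positive multiple of the third
moment of $\mu$. So the skewness and the bispectrum are nonzero. The bispectrum
is real by reversibility in order three.
\end{proof}

We turn to the functional equation. Call a filter \emph{normalized} if
$c(0)=1$, $|c(n)|\leq1$ for all $n$, and $|c(n)|<1$ for $n<0$. Since filters tend
to zero, each one is equivalent to exactly one normalized filter. Up to the end
of the proof of Lemma \ref{fe_lemma}, we fix $k\geq3$ and distinct normalized
filters
\[
c_1,\ldots,c_N,\qquad 1\leq N<2^{k-1}.
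\]
A \emph{pattern of length $q$} is a list $\gamma$ of pairs
$(t_1,x_1),\ldots,(t_q,x_q)\in\Z\times\R$, with repetitions allowed. Its set of
occurrences in $c_j$ is
\[
I_j(\gamma)=\{n\in\Z:\ c_j(n)\neq0,\ c_j(n+t_l)=x_lc_j(n)\text{ for }l=1,\ldots,q\}.
\]
The bound on $N$ is used only in the following standard halving argument.

\begin{lemma}
\label{halving_lemma}There are patterns $\gamma_1,\ldots,\gamma_N$ of length
$k-2$ for which the matrix $\big(\mathbf 1\{0\in I_j(\gamma_l)\}\big)_{l,j}$ is
invertible.
\end{lemma}

\begin{proof}
Otherwise some nonzero $\lambda\in\R^N$ satisfies
$\sum_j\lambda_j\mathbf 1\{0\in I_j(\gamma)\}=0$ for all $\gamma$ of length
$k-2$. Start with the filters for which $\lambda_j\neq0$. While at least two
remain, choose a position $t$ at which they do not all agree, and keep those
that take there a least frequent value $x$. Each step keeps at least one filter
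and at most half of them. After at most $k-2$ steps a single filter $c_j$
remains. Form a pattern from the chosen pairs $(t,x)$, adding copies of $(0,1)$
if necessary. This pattern gives $\lambda_j=0$, a contradiction.
\end{proof}

We quote the following form of Jensen's inequality.

\begin{lemma}
\label{HL_lemma}(\cite{HL}, \cite[Section 8.4]{Rudin}) Let $G$ be a discrete,
totally ordered abelian group, and let $\Gamma$ be its compact dual group with
Haar probability measure. If $P(\xi)=\sum_{g\geq0}a(g)\xi(g)$ is a finite sum
with $a(0)\neq0$, then $\int_\Gamma\log|P|\geq\log|a(0)|$.
\end{lemma}

Let $S=[-1,1]\setminus\{0\}$. Let $\mathcal A$ consist of the formal sums
$\alpha=\sum_{s\in S}\alpha(s)[s]$ with complex coefficients and
\[
\|\alpha\|=\sum_{s\in S}|\alpha(s)|s^2<\infty.
\]
With the product $[s][s']=[ss']$, this is a commutative Banach algebra with unit
$[1]$. Since $c_j\in\ell^2$, it contains the elements
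\[
M_j(\gamma)=\sum_{n\in I_j(\gamma)}[c_j(n)].
\]
For a character $\chi$ of $\mathcal A$, that is, a nonzero multiplicative linear
functional, write $\chi(s)=\chi([s])$. Then $|\chi(s)|\leq s^2$ and
$|\chi(-1)|=1$. The function $y\mapsto-\log|\chi(e^{-y})|$ is additive from
$[0,\infty)$ to $[0,\infty]$, hence monotone. It follows that
$|\chi(s)|=|s|^p$ for some $p\in[2,\infty]$, where $|s|^\infty$ means
$\mathbf 1\{|s|=1\}$.

Lemma \ref{halving_lemma} concerns the occurrences of a pattern at the position
zero. The next lemma shows that one more time point lets us use the sums over
all positions instead.

\begin{lemma}
\label{rank_lemma}Let $\chi$ be a character of $\mathcal A$ and let
$\lambda\in\C^N$. If $\sum_j\lambda_j\chi(M_j(\gamma))=0$ for all patterns
$\gamma$ of length $k-1$, then $\lambda=0$.
\end{lemma}

\begin{proof}
Let $G=\Z\times\R$ with the discrete topology. Order it by declaring
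$(n,y)\geq0$ if $y>0$, or if $y=0$ and $n\geq0$. For those $n$ with
$c_j(n)\neq0$ and $\chi(c_j(n))\neq0$, put $e_{j,n}=(n,-\log|c_j(n)|)$. By the
normalization, $e_{j,n}\geq0$ and $e_{j,0}=0$. For a pattern $\gamma$ of length
$k-2$, define functions on $G$ by
\[
b_j(e_{j,n})=|\chi(c_j(n))|^{1/2},\qquad
a_{\gamma,j}(e_{j,n})=\frac{\chi(c_j(n))}{|\chi(c_j(n))|^{1/2}}
\mathbf 1\{n\in I_j(\gamma)\},
\]
and by zero elsewhere. They belong to $\ell^2(G)$, because $|\chi(s)|\leq s^2$.

Let $h=(t,y)\in G$, and let $\gamma^\pm$ be $\gamma$ extended by the pair
$(t,\pm e^{-y})$. The equality $e_{j,n}+h=e_{j,n+t}$ means that
$c_j(n+t)=\pm e^{-y}c_j(n)$. Therefore
\[
\sum_{g\in G}a_{\gamma,j}(g)b_j(g+h)
=\rho(y)\big(\chi(M_j(\gamma^+))+\chi(M_j(\gamma^-))\big),
\]
where $\rho(y)=e^{-py/2}$ if $p<\infty$, and $\rho(y)=\mathbf 1\{y=0\}$ if
$p=\infty$. By Parseval's formula, the left sides are the Fourier coefficients
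of the integrable function $\widehat a_{\gamma,j}\overline{\widehat b_j}$ on
$\Gamma$, where $\widehat a(\xi)=\sum_ga(g)\xi(g)$ in $L^2(\Gamma)$. As $\rho$
does not depend on $j$, the assumption gives
\begin{equation}
\sum_{j=1}^N\widehat a_{\gamma,j}\,\lambda_j\overline{\widehat b_j}=0
\quad\text{a.e.\ on }\Gamma.\label{system}
\end{equation}

Take the patterns of Lemma \ref{halving_lemma} and put
$D=\det(\widehat a_{\gamma_l,j})_{l,j}$. We show that $D\neq0$ a.e. Truncate the
functions $a_{\gamma_l,j}$ to increasing finite sets that contain $0$ and
exhaust their supports. Let $D_m$ be the corresponding determinants. Along a
subsequence, $D_m\to D$ a.e. Each $D_m$ is a finite sum as in Lemma
\ref{HL_lemma}. A sum of nonnegative elements of $G$ is zero only if all of them
are, so the constant term of $D_m$ is
\[
\det(a_{\gamma_l,j}(0))=\det(\mathbf 1\{0\in I_j(\gamma_l)\})\neq0.
\]
Thus $\int\log|D_m|$ is bounded below. The entries of the matrices are bounded
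in $L^2(\Gamma)$, so $\int\log^+|D_m|$ is bounded above. Hence $\int\log^-|D_m|$
is bounded. By Fatou's lemma $\log^-|D|$ is integrable, and so $D\neq0$ a.e.

Now (\ref{system}) gives $\lambda_j\overline{\widehat b_j}=0$ a.e. Since
$b_j(0)=1$, we get $\lambda_j=0$ for all $j$.
\end{proof}

\begin{lemma}
\label{fe_lemma}Let $\delta>0$, and let
$\theta_1,\ldots,\theta_N:[-\delta,\delta]\to\C$ be continuous, with
$|\theta_j(x)|\leq Cx^2$. Suppose that
\begin{equation}
\sum_{j=1}^N\sum_{n\in\Z}\theta_j\Big(u_0c_j(n)+\sum_{l=1}^{k-1}u_lc_j(n+t_l)\Big)=0
\label{fe}
\end{equation}
for all $t_1,\ldots,t_{k-1}\in\Z$ and all $u$ in
$U=\{u\in\R^k:\sum_l|u_l|<\delta\}$. Then every $\theta_j$ is a polynomial.
\end{lemma}

\begin{proof}
\emph{Step 1: a left inverse.} Consider the matrix $(M_j(\gamma))$ with $N$
columns and with one row for each pattern of length $k-1$. By Lemma
\ref{rank_lemma}, no character vanishes on all its $N\times N$ minors. Every
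proper ideal of $\mathcal A$ lies in the kernel of a character. So there are
finitely many $N\times N$ submatrices $Q_i$ and elements $\beta_i\in\mathcal A$
with $\sum_i\beta_i\det Q_i=[1]$. Then
$\sum_i\beta_i\operatorname{adj}(Q_i)Q_i$ is the identity matrix. Hence a finite
set of rows forms a matrix $M$ that has a left inverse $B$ over $\mathcal A$.

Let $\gamma=((t_l,x_l))_{l=1}^{k-1}$ be one of these rows. Let $e$ be the unit
vector in the direction of $(1,x_1,\ldots,x_{k-1})$, and put
\[
v_{j,n}=(c_j(n),c_j(n+t_1),\ldots,c_j(n+t_{k-1})),\qquad
m_d(v)=\left(\frac{\langle v,e\rangle}{|v|}\right)^{2d},
\]
where $d$ is a positive integer, $|v|$ is the Euclidean norm, and $m_d(0)=0$.
Define
\[
M_j^{(d)}(\gamma)=\sum_{n:\,c_j(n)\neq0}m_d(v_{j,n})[c_j(n)].
\]
We have $0\leq m_d\leq1$. If $c_j(n)\neq0$, then
$m_d(v_{j,n})\to\mathbf 1\{n\in I_j(\gamma)\}$ as $d\to\infty$. By dominated
convergence, the resulting matrix $M^{(d)}$ tends to $M$ in norm. Fix $d$ so
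large that $BM^{(d)}$ is invertible. Then $M^{(d)}$ also has a left inverse over
$\mathcal A$.

\emph{Step 2: the $\theta_j$ are analytic.} Let $\mathcal F$ be the space of
continuous functions on $(-\delta,\delta)$ that are bounded by a multiple of
$x^2$. It is an $\mathcal A$-module under
\[
(\alpha\theta)(x)=\sum_s\alpha(s)\theta(sx).
\]
Its real analytic members form a submodule. Indeed, for $\delta'<\delta$ such a
member extends holomorphically to some rectangle
$|\operatorname{Re}z|<\delta'$, $|\operatorname{Im}z|<\eta$, with
$|\theta(z)|\leq C'|z|^2$. Each map $z\mapsto sz$ sends the rectangle into
itself, so the series for $\alpha\theta$ converges uniformly there.

For a row $\gamma$ as in Step 1, put
\[
\Phi_\gamma(u)=\sum_{j,n}m_d(v_{j,n})\,\theta_j(\langle v_{j,n},u\rangle),
\qquad u\in U.
\]
This series and the one in (\ref{fe}) converge uniformly, since
$\sum_{j,n}|v_{j,n}|^2<\infty$. Let $\Delta$ be the Laplacian in $u$, and
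$\partial_e$ the derivative along $e$. In the sense of distributions on $U$,
\[
\Delta^d\big(m_d(v)\theta_j(\langle v,u\rangle)\big)
=\partial_e^{2d}\big(\theta_j(\langle v,u\rangle)\big),\qquad v=v_{j,n}.
\]
For a polynomial $\theta_j$ both sides equal
$\langle v,e\rangle^{2d}\theta_j^{(2d)}(\langle v,u\rangle)$, and the general
case follows by uniform approximation. Summing over $j,n$ and using (\ref{fe}),
we obtain $\Delta^d\Phi_\gamma=0$. Every distribution solving a homogeneous
elliptic equation with constant coefficients is real analytic, see
\cite{Hormander}. So the continuous function $\Phi_\gamma$ is real analytic in
$U$. In particular,
\[
\Phi_\gamma(x,0,\ldots,0)=\sum_j\big(M_j^{(d)}(\gamma)\theta_j\big)(x)
\]
is a real analytic member of $\mathcal F$, for each row $\gamma$. Applying the
left inverse of $M^{(d)}$, we conclude that every $\theta_j$ is real analytic on
$(-\delta,\delta)$.

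\emph{Step 3: the Taylor series terminate.} Write
$\theta_j(x)=\sum_{m\geq2}\lambda_{j,m}x^m$ near zero. Substitute this into
(\ref{fe}). For small $u$ the resulting series converges absolutely, so we may
compare coefficients. For nonnegative integers $a_1,\ldots,a_{k-1}$ with sum
$a$, and for $m\geq a+2$, we get
\begin{equation}
\sum_j\lambda_{j,m}\sum_nc_j(n)^{m-a}\prod_{l=1}^{k-1}c_j(n+t_l)^{a_l}=0.
\label{taylor}
\end{equation}
Suppose that the vector $\lambda^{(m)}=(\lambda_{j,m})_j$ is nonzero for
infinitely many $m$. Choose a sequence of such $m$, all of the same parity
$\epsilon\in\{0,1\}$, along which $\lambda^{(m)}/|\lambda^{(m)}|$ tends to some
$\lambda\neq0$. The terms of the inner sum in (\ref{taylor}) are bounded by
$c_j(n)^2$. Dividing by $|\lambda^{(m)}|$ and passing to the limit gives
\[
\sum_j\lambda_j\sum_{n:\,|c_j(n)|=1}c_j(n)^\epsilon
\prod_{l=1}^{k-1}\left(\frac{c_j(n+t_l)}{c_j(n)}\right)^{a_l}=0.
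\]
For fixed $t_1,\ldots,t_{k-1}$, these are all the moments of a finitely
supported complex measure on $\R^{k-1}$. The measure is therefore zero. Its mass
at $(x_1,\ldots,x_{k-1})$ is $\sum_j\lambda_j\chi(M_j(\gamma))$, where
$\gamma=((t_l,x_l))_l$ and $\chi$ is the character with
$\chi(s)=s^\epsilon\mathbf 1\{|s|=1\}$. This contradicts Lemma \ref{rank_lemma}.
Hence each $\theta_j$ is a polynomial near zero, and by analyticity on the whole
interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ident_thm}]
If $r=r'=0$, both series are Gaussian and the claim is clear. Otherwise,
normalize all filters by shifting and rescaling the noises. Let $c_1,\ldots,c_N$
be the distinct filters that occur in either series, so that
$N\leq r+r'<2^{k-1}$. Let $g_j$ and $\widetilde g_j$ be the functions of Lemma
\ref{reduced_lemma} that belong to $c_j$ in $X$ and in $X'$. If $c_j$ is absent
from one of the series, the corresponding function is taken to be $1$.

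Choose any $\delta>0$ such that none of these functions vanishes on
$[-\delta,\delta]$. Put $\theta_j=\log g_j-\log\widetilde g_j$, using the
continuous logarithms that vanish at zero. Since the noises are centred with
finite variance, $\theta_j(x)=o(x^2)$ as $x\to0$. The two series have the same
covariances and the same distributions at the times $0,t_1,\ldots,t_{k-1}$. By
(\ref{chf}), the left side of (\ref{fe}) therefore takes values in $2\pi i\Z$. It
is continuous on $U$ and zero at the origin, so (\ref{fe}) holds. By Lemma
\ref{fe_lemma}, each $\theta_j$ is a polynomial on $[-\delta,\delta]$.

If some $c_j$ occurred in only one of the series, its noise would be Gaussian by
Marcinkiewicz's theorem. This is excluded, and the first statement follows.

Suppose that all noises are infinitely divisible. By the L\'evy--Khintchine
formula, $g_j$ and $\widetilde g_j$ have no real zeros, and their logarithms are
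$O(x^2)$ on $\R$. So $\delta$ is arbitrary, and $\theta_j$ is a polynomial on
$\R$ of degree at most two.

Suppose instead that all noises are sub-Gaussian. Then $g_j$ and
$\widetilde g_j$ are entire functions of order at most two, and
$g_j=\widetilde g_je^{\theta_j}$ on $\C$ by analytic continuation. By Hadamard's
factorization theorem, the polynomial $\theta_j$ again has degree at most two.

In both cases $\theta_j(x)=o(x^2)$ forces $\theta_j=0$, so
$g_j=\widetilde g_j$ on $\R$. By (\ref{chf}), all finite dimensional
distributions of $X$ and $X'$ agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rev_thm}]
The series $X'(t)=X(-t)$ has a reduced representation whose filters are the
mirror images of the $c_j$, with the same noise laws. Since $2r<2^{k-1}$, Theorem
\ref{ident_thm} gives the statement on the filters and the cases (i) and (ii).
In case (iii), each $c_j$ must be equivalent to its own mirror image. Comparing
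$\ell^2$-norms shows that the constant factor is $\pm1$, and $-1$ is excluded.
So every $c_j$ is symmetric. Then all the independent summands in
(\ref{reduced}) are reversible, and so is $X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{order_cor}]
Let $q=\lfloor\log_2r\rfloor$, so that $2^q\leq r<2^{q+1}$. The upper bound
follows from Lemma \ref{reduced_lemma} and Theorem \ref{rev_thm} with $k=q+3$.
For the lower bounds, let $\mu$ be the uniform law on $\{-1,1\}$ in the
sub-Gaussian case, and the Laplace law in the infinitely divisible case. Apply
Theorem \ref{example_thm}(a) with $k=q+2$ if $q$ is even, and Theorem
\ref{example_thm}(b) with $k=q+1$ if $q$ is odd. Each example has $2^q$ summands.

If $Y$ is linear with filter $c$ and noise $Z$, then
\[
Y(rt)=\sum_{j=0}^{r-1}\sum_{n\in\Z}c(rn+j)Z(r(t-n)-j).
\]
Thus the series $Y(rt)$ are, in distribution, exactly the sums of at most $r$
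independent linear series with a common noise law. The examples above are of
this kind, so the same bounds hold.
\end{proof}

\begin{proof}[Proof of Corollary \ref{causal_cor}]
Pass to the reduced representation constructed in Lemma \ref{reduced_lemma}. Up
to equivalence, its filters are those of the non-Gaussian summands. By Theorem
\ref{rev_thm}, the mirror image of each of them is equivalent to a causal
filter. Hence its support is bounded on both sides.
\end{proof}

\end{document}
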